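# Lower bounds for computing the DFT of signals with nearly spectral support from $k$ well-conditioned samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** If $N$ is a power of 2 and a known frequency support of size $k$ is spectral, the DFT can be found from $k$ samples, through a unitary Fourier submatrix, in $O(k\log k)$ operations. We show that this fails for nearly spectral supports. For every fixed $\kappa$, some supports have a square Fourier submatrix of condition number $1+o(1)$, yet any linear circuit that finds the DFT from exactly $k$ samples with condition number at most $\kappa$ needs $k^{1+c}$ gates. Here $c=c(\kappa)>0$ is small. If one well-conditioned sampling pattern must serve all supports that are nearly unitary for a given pattern, $\Omega(k^2/\log k)$ gates can be necessary. The circuits may have any depth and any complex constants. The supports come from a random construction, and $N$ is a power of 2 that is superpolynomial in $k$.

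## I. Introduction

The Discrete Fourier Transform (DFT) of a signal $f\in\mathbb C^N$ is $\mathcal Ff$, where $\mathcal F=(e^{-2\pi ixy/N})_{x,y\in\mathbb Z_N}$. Suppose $\mathcal Ff$ is known to vanish outside a set $\mathcal J$ of size $k$. Then $k$ suitable samples $f_{\mathcal I}$ determine it, through the square system
$$f_{\mathcal I}=\mathcal F^{-1}(\mathcal I,\mathcal J)\,(\mathcal Ff)_{\mathcal J}.\tag{1}$$

The set $\mathcal J$ is *spectral* if the matrix in (1) is unitary up to scaling for some $\mathcal I$. For spectral $\mathcal J$ and $N$ a power of 2, Reddy, Prabhu Tej, Siripuram and Osgood [1] gave an algorithm with three features. It reads exactly $k$ samples, its system (1) has condition number 1, and it takes $O(k\log k)$ operations. A condition number of 1.001 would serve as well as 1 in applications, which suggests the following question.

**Problem 1.** Suppose the matrix in (1) is nearly unitary for some $\mathcal I$. Is there a choice of $k$ samples for which (1) is well conditioned and can be solved in nearly linear time?

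Write $\operatorname{cond}(\mathcal I,\mathcal J)$ for the ratio of the largest to the smallest singular value of $\mathcal F^{-1}(\mathcal I,\mathcal J)$.

**Definition 1.** A set $\mathcal J\subseteq\mathbb Z_N$ is *$\varepsilon$-spectral* if $\operatorname{cond}(\mathcal I,\mathcal J)\le1+\varepsilon$ for some $\mathcal I$ with $|\mathcal I|=|\mathcal J|$.

We answer Problem 1 negatively for linear circuits. Fix any $\kappa$. There are $\varepsilon$-spectral supports, with $\varepsilon$ as small as $2^{-k^c}$, for which *every* choice of $k$ samples with condition number at most $\kappa$ costs at least $k^{1+c}$ operations (Theorem 1). The exponent $c>0$ depends on $\kappa$, and our proof gives only a very small value.

The algorithm of [1] has a fourth feature: it uses the same samples for all supports that form a unitary submatrix with a given set $\mathcal I_0$. If this feature is also required in the nearly unitary case, the naive $O(k^2)$ algorithm is optimal in the worst case, up to a logarithm (Theorem 2).

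Section II discusses earlier work. Section III fixes the model and gives an example. Section IV states the theorems and describes the construction, and Section V contains the proofs.

## II. Motivations and connections to the lower bound literature

The closest earlier work is [1] and its sequels. In [2], the $O(k\log k)$ bound is extended to supports whose binary digit structure approximates that of a spectral set. That paper also gives supports on which its own sampling method fails, and leaves their complexity open. In [3], numerical stability is studied for random supports. Stability is a real constraint, since consecutive samples can be exponentially ill conditioned [4].

The best condition number of a support was studied as a measure of spectrality by Ferguson, Mayeli and Sothanaphan [5]. Their examples include non-spectral sets for which it tends to 1. Our question is how much it costs to use such a set.

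The familiar lower bounds for Fourier and Vandermonde matrices restrict the circuit. Morgenstern [6] bounds its constants, Ailon [7] bounds the conditioning of every intermediate step, and Shoup and Smolensky [8] bound its depth. Such restrictions matter, since the full DFT has unrestricted circuits of size $o(N\log N)$ [9]. We restrict only the samples. We know of no earlier bound of the form $k^{1+c}$ for this problem in which the algorithm chooses its samples.

We use Diţă's complex Hadamard matrices [10], classical Riesz products, sign-pattern counting [11], the matrix Chernoff bound [12], and an inequality of Kuzborskij and Szepesvári [13]. Lemma 3(b) adapts the second-moment analysis of sparse subspace embeddings [14]. The subsampling in Lemma 5 is in the spirit of Maurey's empirical method, used for Fourier submatrices in [15].

## III. Preliminary observations

Put $\mathbf e(t)=e^{2\pi it}$. Logarithms are natural, and $\|\cdot\|$ is the Euclidean or operator norm. For $|\mathcal I|=k$, define the unit vectors
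$$\varphi_y=k^{-1/2}\big(\mathbf e(xy/N)\big)_{x\in\mathcal I},\qquad y\in\mathbb Z_N.$$
For a list $\mathcal J$ of $k$ frequencies, let $A(\mathcal I,\mathcal J)$ have columns $\varphi_y$, $y\in\mathcal J$, and let $G(\mathcal I,\mathcal J)=AA^*$. Thus $\mathcal F^{-1}(\mathcal I,\mathcal J)=(\sqrt k/N)A$. The eigenvalues of $G$ have mean 1, so
$$\operatorname{cond}(\mathcal I,\mathcal J)\le\kappa\ \Longrightarrow\ \text{all eigenvalues of }G\text{ lie in }[\kappa^{-2},\kappa^2].\tag{2}$$

Each gate of a *linear circuit* computes $\alpha u+\beta v$, where $u,v$ are inputs or earlier gates and $\alpha,\beta\in\mathbb C$ are arbitrary. A *decoder for $(\mathcal I,\mathcal J)$ with error $\eta$* is a linear circuit with $k$ inputs and $k$ outputs whose matrix $D$ satisfies
$$\|D\,\mathcal F^{-1}(\mathcal I,\mathcal J)-\mathrm{Id}\|\le\eta .$$
The circuit may depend on $\mathcal I$ and $\mathcal J$ in any way. An exact algorithm is a decoder for every $\eta$, and $k^2$ gates suffice whenever (1) is invertible.

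Nearly spectral sets are easy to write down. Take $N=256^4$ and $\mathcal I_0=\{1,256,256^2,256^3\}$. Let $\mathcal J$ consist of the four numbers with the following base-256 digits.

| $256^3$ | $256^2$ | $256^1$ | $256^0$ |
|---|---|---|---|
| 0 | 0 | 0 | 0 |
| 0 | 0 | 128 | 129 |
| 0 | 128 | 37 | 165 |
| 0 | 128 | 165 | 37 |

Each sample in $\mathcal I_0$ moves one digit into the leading position. So the phases $xy/N$ are within $1/256$ of
$$(0,0,0,0),\quad(0,0,\tfrac12,\tfrac12),\quad(0,\tfrac12,t,t+\tfrac12),\quad(0,\tfrac12,t+\tfrac12,t),$$
where $t=37/256$. These are the phases of four orthogonal vectors, and it follows that $\operatorname{cond}(\mathcal I_0,\mathcal J)<1.11$. However, $\mathcal J$ has one even and three odd elements, so it is not spectral [1, Lemma 1].

With a larger base, we can hide many random bits in the low-order part of each digit. A routine count then shows that decoding from $\mathcal I_0$ is expensive. The difficulty is that an algorithm may discard $\mathcal I_0$ and choose better samples, as the algorithm of [1] does. We have to rule out every such choice.

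## IV. Main result

**Theorem 1.** *For every $\kappa\ge1$ there is $c>0$ with the following property. Let $k$ be a sufficiently large power of 2, and let $2^{-k^c}\le\varepsilon\le1$. Then there are a power of two $N\le2^k$ and an $\varepsilon$-spectral set $\mathcal J\subseteq\mathbb Z_N$ of size $k$ such that, whenever $|\mathcal I|=k$ and $\operatorname{cond}(\mathcal I,\mathcal J)\le\kappa$, every decoder for $(\mathcal I,\mathcal J)$ with error $\varepsilon^2k^{-7}$ has at least $k^{1+c}$ gates.*

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $k\ge256$ be a power of 2, and let $0<\varepsilon\le1$. There are a power of two $N$, with $\log N=O(k\log(k/\varepsilon))$, and a set $\mathcal I_0\subseteq\mathbb Z_N$ of size $k$ for which the following holds.*

*For every $\mathcal I$ of size $k$ and every $1\le\kappa\le\sqrt k/16$, there is a set $\mathcal J$ of size $k$ with $\operatorname{cond}(\mathcal I_0,\mathcal J)\le1+\varepsilon$ such that either $\operatorname{cond}(\mathcal I,\mathcal J)>\kappa$, or every decoder for $(\mathcal I,\mathcal J)$ with error $\varepsilon^2k^{-7}$ has at least*
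$$\frac{c_0\,k^2}{\kappa^2\log(k/\varepsilon)}$$
*gates.*

Both theorems concern exactly $k$ samples, and we make no claim about oversampling. Some accuracy requirement is necessary: the supports we construct can be decoded with error $\varepsilon$ in $O(k\log k)$ gates (Section V-A).

We now describe the construction. Let $g,h\ge2$ and $q\ge1$ be powers of 2, and put $n=gh$ and $k=qn$. Assume $k\ge256$. Let $L=\lceil180k/\varepsilon^2\rceil$, and let $M$ be the least power of 2 exceeding $k(L+1)^2$. Set
$$K=M^n,\qquad N=qK,\qquad \mathcal I_0=\{M^a+mK:\ 0\le a<n,\ 0\le m<q\}.$$

For $d\in\mathbb Z^n$, write $\langle d\rangle=\sum_{a=0}^{n-1}d_aM^a\in\mathbb Z_K$. Looking at the lowest nonzero digit shows that
$$0<\|d\|_\infty<M\ \Longrightarrow\ \langle d\rangle\ne0.\tag{3}$$
Call $u\in\mathbb Z_K$ *short* if $u=\langle d\rangle$ with $\|d\|_\infty\le L$. This *digit vector* $d$ is unique by (3).

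We prescribe digits approximately by using a Riesz product. Let
$$F_L(t)=\sum_{|m|\le L}\Big(1-\frac{|m|}{L+1}\Big)\mathbf e(mt)\ge0$$
be the Fejér kernel. For $\theta\in(\mathbb R/\mathbb Z)^n$, put
$$\nu_\theta(z)=\frac1K\prod_{a=0}^{n-1}F_L(M^az/K-\theta_a),\qquad z\in\mathbb Z_K.$$
Expanding the product gives
$$\sum_z\nu_\theta(z)\,\mathbf e(uz/K)=\begin{cases}\mathbf e(d\cdot\theta)\prod_a\big(1-\frac{|d_a|}{L+1}\big)&\text{if $u$ is short, with digit vector }d,\\[2pt]0&\text{otherwise.}\end{cases}\tag{4}$$
In particular, $\nu_\theta$ is a probability distribution.

The random support $\mathcal J$ is a list made of $q$ independent *layers* of $n$ frequencies each. Layer $i$, for $0\le i<q$, is drawn as follows.

1. Choose a uniformly random bijection $a\mapsto(b(a),p(a))$ from the digit positions to $\mathbb Z_h\times\mathbb Z_g$. We call it the *labelling*. The level sets of $b$ are $h$ *blocks* of size $g$.
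2. Choose independent uniform $t_{b,w}\in\mathbb R/\mathbb Z$ for $b\in\mathbb Z_h$ and $w\in\mathbb Z_g$. For $(v,w)\in\mathbb Z_h\times\mathbb Z_g$, put
$$\theta^{v,w}_a=\frac{b(a)v}{h}+\frac{p(a)w}{g}+t_{b(a),w}.$$
3. Independently choose $z_{v,w}\sim\nu_{\theta^{v,w}}$ and a uniform $\tau\in\mathbb Z_K$. The frequencies of the layer are $i+q(\tau+z_{v,w})\in\mathbb Z_N$.

Adding 1 to every frequency permutes the laws of the layers cyclically. Hence the law of $\mathcal J$, as a multiset, is translation invariant.

**Lemma 1.** *For any fixed labellings, $\operatorname{cond}(\mathcal I_0,\mathcal J)\le1+\varepsilon$ with probability at least $9/10$. On this event the $k$ frequencies are distinct.*

For a sample set $\mathcal I$, reduce its differences modulo $K$. Let $X(\mathcal I)\subseteq\mathbb R^n$ be the span of the digit vectors of the short ones. We call $r(\mathcal I)=\dim X(\mathcal I)$ the *digit rank* of $\mathcal I$. We will show that large digit rank is expensive and that small digit rank is badly conditioned.

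**Lemma 2.** *There is an absolute constant $c_1>0$ with the following property. Fix the labellings and an integer $4\le\rho\le n$. Call a set $\mathcal I$ of size $k$ cheap if $\operatorname{cond}(\mathcal I,\mathcal J)\le\sqrt k$ and $(\mathcal I,\mathcal J)$ has a decoder with error $\varepsilon^2k^{-7}$ and fewer than $c_1\rho k/\log(k/\varepsilon)$ gates.*

*(a) A fixed $\mathcal I$ with $r(\mathcal I)\ge\rho$ is cheap with probability at most $2^{-k}$.*

*(b) If $k^2N\le2^{k/8}$, the probability that some $\mathcal I$ with $r(\mathcal I)\ge\rho$ is cheap is at most $2^{-k}$.*

A partition into blocks *separates* a subspace $X\subseteq\mathbb R^n$ if no nonzero vector of $X$ sums to zero on every block.

**Lemma 3.** *Let $\dim X=r$, and consider partitions of the $n$ positions into $h$ blocks of size $g$.*

*(a) If $r<h$, some partition separates $X$.*

*(b) A uniformly random partition fails to separate $X$ with probability $O(r^2/h)$, with an absolute implied constant.*

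**Lemma 4.** *Fix $\mathcal I$ of size $k$ and fix the labellings. Let $\beta$ be the fraction of layers whose blocks do not separate $X(\mathcal I)$. Then the average of the $k/g$ smallest eigenvalues of $G(\mathcal I,\mathcal J)$ has expectation at most $1/g+\beta$.*

Lemma 4 applies only to samples chosen before the support is drawn. For Theorem 1 we must allow them to be chosen afterwards. Part (a) of the next lemma shows that, when $\log N$ is small compared with $k$, this freedom barely changes the moments of $G$. Part (b) is needed for the induction.

**Lemma 5.** *For $\ell\ge0$, put $\alpha_\ell=1/(2^\ell(\ell+1)!)$. There is a constant $C_\ell$, depending only on $\ell$, for which the following holds.*

*Let $H\ge\max(\log N,\log^2k)$, and let $\mathcal J$ have the law above. Let $\mathcal I$ be a random set that is either empty or of size $k$, and let $\mathcal Y$ be a random list of $k$ frequencies. Both may depend arbitrarily on $\mathcal J$ and on each other. Call a random list $\mathcal Z$ $H$-bounded if*
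$$\Pr\big(\|A(\mathcal I,\mathcal Z)\|>H\big)\le Hk^{1-\log k}.$$
*Suppose $\mathcal J$ and $\mathcal Y$ are $H$-bounded, and let $\mathcal J'$ be a copy of $\mathcal J$ independent of $(\mathcal I,\mathcal J,\mathcal Y)$. Then*

*(a)* $\ \big|\mathbb E\operatorname{tr}G(\mathcal I,\mathcal J)^\ell-\mathbb E\operatorname{tr}G(\mathcal I,\mathcal J')^\ell\big|\le H^{C_\ell}k^{1-\alpha_\ell}$,

*(b)* $\ \mathbb E\sum_{y\in\mathcal Y}\|G(\mathcal I,\mathcal J)^\ell\varphi_y\|_\infty^2\le H^{C_\ell}k^{1-\alpha_\ell}$.

*All traces and norms are taken to be zero when $\mathcal I$ is empty.*

## V. Proofs

### A. Proof of Lemma 1

The entry of $A=A(\mathcal I_0,\mathcal J)$ in row $M^a+mK$ and column $i+q(\tau+z_{v,w})$ is
$$k^{-1/2}\,\mathbf e(mi/q)\,\mathbf e\big(M^a(i+q\tau)/N\big)\,\mathbf e(M^az_{v,w}/K).$$
Let $A_0$ be obtained by replacing the last factor with $\mathbf e(\theta_a^{v,w})$.

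Columns of $A_0$ in different layers are orthogonal, by summing over $m$. Within a layer, columns with different $w$ are orthogonal, by summing over $p(a)$. Columns with equal $w$ and different $v$ are orthogonal, by summing over $b(a)$. So $A_0$ is unitary.

By (4), $\mathbb E|\mathbf e(M^az_{v,w}/K)-\mathbf e(\theta_a^{v,w})|^2=2/(L+1)$. Hence $\mathbb E\|A-A_0\|_F^2=2k/(L+1)$, and Markov's inequality gives $\|A-A_0\|\le\varepsilon/3$ with probability at least $9/10$. The condition number is then at most $(3+\varepsilon)/(3-\varepsilon)\le1+\varepsilon$. ∎

The matrix $A_0^*$ can be applied using FFTs of sizes $q$, $g$ and $h$ together with diagonal scalings. This gives the $O(k\log k)$ decoder with error $\varepsilon$ mentioned above.

### B. Proof of Lemma 2

Put $\eta=\varepsilon^2k^{-7}$ and $s=\lfloor c_1\rho k/\log(k/\varepsilon)\rfloor$, where $c_1\le1$ is chosen below. The outputs of a decoder are distinct nodes. None is an input, because all entries of $\mathcal F^{-1}$ have the same modulus. So every decoder has at least $k$ gates, and we may assume $k\le s\le k^2$.

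*Counting decoders.* For a cheap set with decoder $D$, put $D'=(\sqrt k/N)D$. Then $\|D'A-\mathrm{Id}\|\le\eta$. Since $\|A\|,\|A^{-1}\|\le\sqrt k$, we have $\|D'\|,\|D'^{-1}\|\le2\sqrt k$. Define the *class* of the decoder by rounding the real and imaginary parts of all entries of $D'$ down to multiples of $\eta$.

There are at most $(2s)^{3s}$ wirings with $s$ gates, and smaller circuits can be padded to this size. For a fixed wiring, the real and imaginary parts of the entries are polynomials of degree at most $s$ in $4s$ real variables. Comparing them with all multiples of $\eta$ in $[-3\sqrt k,3\sqrt k]$ determines the class. This takes $m=\Theta(k^{5/2}/\eta)$ comparisons, and $m\ge4s$.

A family of $m$ real polynomials of degree at most $\Delta$ in $v\le m$ variables has at most $(8e\Delta m/v)^v$ sign patterns, zeros included [11]. So there are at most $(k/\varepsilon)^{O(s)}$ classes. We choose $c_1$ so that this is at most $2^{\rho k/8}$.

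Suppose $A_1$ and $A_2$ have decoders in the same class. Then $\|D_1'-D_2'\|\le2k\eta$, and
$$D_1'(A_1-A_2)=(D_1'A_1-\mathrm{Id})-(D_2'A_2-\mathrm{Id})-(D_1'-D_2')A_2 .$$
It follows that
$$\|A_1-A_2\|\le8k^2\eta.\tag{5}$$

*A class rarely fits.* If $r(\mathcal I)\ge\rho$, choose $\rho$ pairs of rows whose differences $u_1,\dots,u_\rho\in\mathbb Z_N$ are short modulo $K$ and have linearly independent digit vectors. The *record* of a cheap set consists of its class, the positions of these rows, and $u_1,\dots,u_\rho$.

Fix a record, and fix one list $(y_j^*)$ for which it occurs. Suppose it also occurs for $\mathcal J=(y_j)$. The number $\mathbf e(u_ty_j/N)$ is a ratio of two entries of $A$, so (5) gives
$$|\mathbf e(u_t(y_j-y_j^*)/N)-1|\le16k^{5/2}\eta\qquad\text{for all }t,j.\tag{6}$$

Condition on everything in the construction except the $k$ variables $z$, which are then independent. Since $y_j$ and $y_j^*$ belong to the same layer, $y_j-y_j^*=q(z_j-z_j^*)$ for a constant $z_j^*$. For $T\subseteq\{1,\dots,\rho\}$, put $\gamma_T=(L+1)\sum_{t\in T}u_t$, and let
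$$R_j=\sum_T\mathbf e\big(\gamma_T(z_j-z_j^*)/K\big).$$
Under (6), each summand is within $16(L+1)\rho k^{5/2}\eta\le1/2$ of 1. Thus $|R_j|\ge2^{\rho-1}$.

For $T\ne T'$, we have $\gamma_T-\gamma_{T'}=\langle(L+1)d\rangle$ modulo $K$, with $0<\|d\|_\infty\le kL$. By (3), this is not short. Hence (4) gives $\mathbb E|R_j|^2=2^\rho$.

So (6) holds for a given $j$ with probability at most $4\cdot2^{-\rho}\le2^{-\rho/2}$. By independence, the record occurs with probability at most $2^{-\rho k/2}$.

In (a), only the class varies. In (b), there are at most $2^{\rho k/8}(k^2N)^\rho\le2^{\rho k/4}$ records. In both cases the total probability is at most $2^{-\rho k/4}\le2^{-k}$. ∎

### C. Proof of Lemma 3

(a) Let $v_a\in X^*$ be the coordinate functionals, and put $\sigma_B=\sum_{a\in B}v_a$. A partition separates $X$ exactly when its block sums $\sigma_B$ span $X^*$. Choose a partition whose span $E$ has the largest dimension, and suppose $E\ne X^*$.

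Choose *basic* blocks whose sums form a basis of $E$, and call the others *free*. There are at least two free blocks. If $a,a'$ lie in different free blocks, then $v_a-v_{a'}\in E$, since otherwise exchanging them enlarges the span. So all $v_a$ in free blocks are congruent modulo $E$. Their block sums lie in $E$, so they all lie in $E$.

Consequently some basic block $B$ contains a position $a$ with $v_a\notin E$. Take two free blocks $B_1,B_2$, and let $\lambda_i$ be the coefficient of $\sigma_B$ when $\sigma_{B_i}$ is expanded in the basis. Name them so that $(\lambda_1,\lambda_2)\ne(-1,0)$.

Exchange $a$ with some $a'\in B_1$. The new span contains $\sigma_B+\sigma_{B_1}$, $\sigma_{B_2}$ and all basic sums other than $\sigma_B$. It therefore contains $E$. It also contains $\sigma_{B_1}+v_a-v_{a'}\notin E$, a contradiction.

(b) Let $X_0$ be the orthogonal projection of $X$ onto $\mathbf 1^\perp$, and let $\Pi$ be the orthogonal projector onto $X_0$. Put $R_{aa'}=1$ if $a\ne a'$ share a block, and $R_{aa'}=0$ otherwise. For $d=d_0+\lambda\mathbf 1$ with $d_0\in X_0$,
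$$\sum_B\Big(\sum_{a\in B}d_a\Big)^2=d_0^{\mathsf T}(\mathrm{Id}+R)d_0+gn\lambda^2.$$
So the partition separates $X$ if $\|\Pi R\Pi\|_F<1$. Now
$$\mathbb E\|\Pi R\Pi\|_F^2=\sum_{a_1,\dots,a_4}\mathbb E[R_{a_1a_2}R_{a_3a_4}]\,\Pi_{a_2a_3}\Pi_{a_4a_1}.$$
The expectation on the right is at most $1/h$, and it depends only on which indices are equal.

By inclusion–exclusion, the sum of $\Pi_{a_2a_3}\Pi_{a_4a_1}$ over one equality pattern is a bounded integer combination of sums in which some indices are identified and there is no other restriction. Since $\Pi\mathbf 1=0$, such a sum vanishes if some index is identified with no other. The remaining sums are $(\operatorname{tr}\Pi)^2$, $\operatorname{tr}\Pi^2$ and $\sum_a\Pi_{aa}^2$, each at most $r^2$. Thus $\mathbb E\|\Pi R\Pi\|_F^2=O(r^2/h)$, and Markov's inequality finishes the proof. ∎

### D. Proof of Lemma 4

Condition on the shifts $\tau$ and on all frequencies with $w\ne0$. The phases $t_{b,0}$ remain independent and uniform. Let $P$ be the orthogonal projector onto a subspace of dimension $k/g$ that is orthogonal to the $k-k/g$ revealed columns. The sum of the $k/g$ smallest eigenvalues of $G$ is at most
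$$\operatorname{tr}(PG)=\sum_{y\text{ with }w=0}\|P\varphi_y\|^2.$$

Let $y=i+q(\tau+z_{v,0})$ lie in a layer whose blocks separate $X(\mathcal I)$. Consider the $(x,x')$ entry of $\Gamma_i=\mathbb E\,\varphi_y\varphi_y^*$.

- If $x-x'$ is not short modulo $K$, the entry is zero by (4).
- If $x-x'$ is short with digit vector $d\ne0$, some block sum of $d$ is a nonzero integer. Averaging (4) over the corresponding $t_{b,0}$ gives zero.
- If $x\equiv x'\pmod K$, the entry is $k^{-1}\mathbf e((x-x')i/N)$.

So $\Gamma_i$ equals the mean of $\varphi_y\varphi_y^*$ over all $y\equiv i\pmod q$. Use this to define $\Gamma_i$ for every $i$. Then $\Gamma_i\succeq0$ and $\sum_i\Gamma_i=(q/k)\mathrm{Id}$.

Each layer has $h$ frequencies with $w=0$. Those in non-separating layers contribute at most 1 each. Since $qh=k/g$,
$$\mathbb E\operatorname{tr}(PG)\le h\cdot\frac qk\cdot\frac kg+\beta qh=\frac kg\Big(\frac1g+\beta\Big).\qquad∎$$

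### E. Proof of Lemma 5

We use an in-expectation form of the Efron–Stein PAC-Bayes inequality of [13], and include its short proof.

Let $\pi$ be a uniformly random ordering of the layers, independent of everything else. Let $\mathcal J_t$ take layers $\pi(1),\dots,\pi(t)$ from $\mathcal J$ and the remaining layers from $\mathcal J'$. Thus $\mathcal J_0=\mathcal J'$ and $\mathcal J_q=\mathcal J$, and every $\mathcal J_t$ has the law of $\mathcal J$.

**Lemma 6.** *Let $\sigma$ be a random variable with at most $e^B$ values, and suppose $\mathcal J'$ is independent of $(\sigma,\mathcal J)$. For a real function $\Psi$, put $\Delta_t=\Psi(\sigma,\mathcal J_t)-\Psi(\sigma,\mathcal J_{t-1})$. Then*
$$\big|\mathbb E\Psi(\sigma,\mathcal J)-\mathbb E\Psi(\sigma,\mathcal J')\big|^2\le2B\sum_{t=1}^q\mathbb E\Delta_t^2 .$$

*Proof.* Fix $\pi$ and $\lambda\in\mathbb R$, and first replace $\sigma$ by a fixed value. Put $\xi_t=\mathbb E_{\mathcal J'}[\lambda\Delta_t-\lambda^2\Delta_t^2/2]$. This depends only on layers $\pi(1),\dots,\pi(t)$ of $\mathcal J$.

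Exchanging layer $\pi(t)$ between $\mathcal J$ and $\mathcal J'$ changes the sign of $\Delta_t$. So, conditionally on the earlier layers of $\mathcal J$, Jensen's inequality gives
$$\mathbb Ee^{\xi_t}\le\mathbb E\big[\cosh(\lambda\Delta_t)e^{-\lambda^2\Delta_t^2/2}\big]\le1.$$
Hence $\mathbb E\exp\sum_t\xi_t\le1$. The maximum of $\sum_t\xi_t$ over all values of $\sigma$ therefore has expectation at most $B$. For the random $\sigma$, this gives
$$\lambda\sum_t\mathbb E\Delta_t\le B+\frac{\lambda^2}2\sum_t\mathbb E\Delta_t^2.$$
Average over $\pi$ and optimize $\lambda$. ∎

We now prove Lemma 5 by induction on $\ell$, for all $H$ at once. The case $\ell=0$ is immediate, so let $\ell\ge1$. Write $X\lesssim Y$ for $X\le H^CY$, where $C$ depends only on $\ell$. This notation absorbs constants and factors of $n$, $\log k$ and $\log N$.

*Step 1: the independent copy.* Condition on $(\mathcal I,\mathcal J,\mathcal Y)$, with $\mathcal I$ nonempty. The matrix $G'=G(\mathcal I,\mathcal J')$ is a sum of independent positive semidefinite matrices of norm at most $n$, one for each layer. Translation invariance gives $\mathbb EG'=\mathrm{Id}$.

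For such a sum, the matrix Chernoff bound [12] states that $\Pr(\|G'\|\ge t)\le k(e/t)^{t/n}$ for $t\ge e$. Taking $t=H^2$ gives
$$\Pr(\|A(\mathcal I,\mathcal J')\|>H)\le ke^{-H}\le k^{1-\log k}.$$
So $\mathcal J'$ is $H$-bounded. Since $G(\mathcal I,\mathcal J_t)\preceq G(\mathcal I,\mathcal J)+G'$, every $\mathcal J_t$ is $2H$-bounded.

Translating $\mathcal J'$ by $\tau\in\mathbb Z_N$ changes $|(G'^\ell\varphi_y)_x|$ into $|(G'^\ell\varphi_{y-\tau})_x|$. The mean of $\varphi_{y-\tau}\varphi_{y-\tau}^*$ over $\tau$ is $\mathrm{Id}/k$. Under the same conditioning, for all $x$ and $y$,
$$\mathbb E|(G'^\ell\varphi_y)_x|^2\le\mathbb E\|G'\|^{2\ell}/k\lesssim1/k.\tag{7}$$

Call an outcome *regular* if $A(\mathcal I,\mathcal J)$, $A(\mathcal I,\mathcal J')$ and $A(\mathcal I,\mathcal Y)$ all have norm at most $H$. Every quantity below is always bounded by $k^{O(\ell)}$. So irregular outcomes contribute $\lesssim1$ to each expectation.

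*Step 2: a common form for (a) and (b).* We define matrices $U,V$, depending on $(\mathcal I,\mathcal J,\mathcal Y)$, with rows indexed by $\mathcal I$ and columns by $1,\dots,k$. Column $j$ of $U$ has an entry $\omega_j$ in one row $x_j$ and is zero elsewhere.

For (a), enumerate $\mathcal I$ and take $U=V=\mathrm{Id}$.

For (b), write $\mathcal Y=(y_j)$ and take $V=A(\mathcal I,\mathcal Y)$. Put $W=G(\mathcal I,\mathcal J)^\ell V$, and let $x_j$ be the row of an entry of largest modulus in column $j$ of $W$. Let $\omega_j$ be that entry, with its real and imaginary parts rounded toward zero to multiples of $1/k$. Then $UU^*$ is diagonal, and its entries are at most the squared row norms of $W$. Hence $\|U\|\le\|W\|$.

In both cases $\|U\|,\|V\|\lesssim1$ on regular outcomes. Put
$$\Phi(\mathcal Z)=\operatorname{Re}\operatorname{tr}\big(U^*G(\mathcal I,\mathcal Z)^\ell V\big).$$
It suffices to prove
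$$|\mathbb E\Phi(\mathcal J)-\mathbb E\Phi(\mathcal J')|\lesssim k^{1-\alpha_\ell}.\tag{8}$$
In case (a), this is the claim. In case (b), the claim follows from (8) because
$$\sum_j|W_{x_jj}|^2\le\Phi(\mathcal J)+2\|W\|,$$
and because $\mathbb E|\Phi(\mathcal J')|\lesssim\sqrt k$ by (7).

*Step 3: a short description of $\Phi$.* Let $m=\lceil k^{1-2\alpha_\ell}\rceil$. A *sampling matrix* is obtained by drawing $m$ out of $k$ indices uniformly with replacement. It is diagonal, and each entry is $k/m$ times the number of draws of that index. Its mean is $\mathrm{Id}$, and its diagonal has covariance matrix $\preceq(k/m)\mathrm{Id}$.

Take independent sampling matrices $S_0$ on $\{1,\dots,k\}$ and $S_1,\dots,S_\ell$ on $\mathcal I$. Let $\sigma$ list the elements of $\mathcal I$ drawn for $S_1,\dots,S_\ell$. For each $j$ drawn for $S_0$, let it also list $x_j$, $\omega_j$ and, in case (b), $y_j$. Then $\sigma$ takes at most $e^B$ values, with $B\lesssim m$.

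With $G=G(\mathcal I,\mathcal Z)$, put
$$\Psi(\sigma,\mathcal Z)=\operatorname{Re}\operatorname{tr}\big(S_0U^*\,GS_1\,GS_2\cdots GS_\ell\,V\big).$$
This is a function of $\sigma$ and $\mathcal Z$ alone, because $G_{xx'}$ depends only on $x$, $x'$ and $\mathcal Z$. If $\mathcal I$ is empty, use a special value of $\sigma$ and put $\Psi=0$.

Averaging over the sampling matrices gives $\Phi(\mathcal Z)$. Since $\sqrt{mk}\lesssim k^{1-\alpha_\ell}$, Lemma 6 reduces (8) to
$$\sum_t\mathbb E\Delta_t^2\lesssim k.\tag{9}$$

*Step 4: one increment.* Put $G_t=G(\mathcal I,\mathcal J_t)$. Let $\Lambda_t$ list the $2n$ frequencies in layer $\pi(t)$ of $\mathcal J$ and of $\mathcal J'$. Then $G_t-G_{t-1}=\sum_{y\in\Lambda_t}\pm\varphi_y\varphi_y^*$.

Change the $\ell$ factors $G$ in $\Psi$ one at a time. This writes $\Delta_t$ as a signed sum of the real parts of the $2n\ell$ numbers
$$T=\varphi_y^*\,S_s\,(G_{t-1}S_{s+1})\cdots(G_{t-1}S_\ell)\;VS_0U^*\;(G_tS_1)\cdots(G_tS_{s-1})\,\varphi_y,$$
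where $y\in\Lambda_t$ and $1\le s\le\ell$.

Fix a regular outcome, and let $\mathbb E_S$ denote expectation over the sampling matrices. Expand each of them as $\mathrm{Id}+\Xi$. The term of $T$ with no $\Xi$ has modulus $\lesssim1$. Every other term has the form
$$u^*\Xi^{(1)}Q_1\Xi^{(2)}\cdots Q_{r-1}\Xi^{(r)}v,\qquad 1\le r\le\ell+1,$$
where $u$, $v$ and the $Q_i$ are fixed and have norm $\lesssim1$. By independence and the covariance bound, its second moment is at most
$$\Big(\frac km\Big)^r\sum_{i_1,\dots,i_r}|u_{i_1}|^2\,|Q_1(i_1,i_2)|^2\cdots|Q_{r-1}(i_{r-1},i_r)|^2\,|v_{i_r}|^2 .$$
Every row and column of $Q_i$ has norm at most $\|Q_i\|$. Summing from either end therefore bounds this by
$$\lesssim(k/m)^{\ell+1}\min\big(\|u\|_\infty^2,\|v\|_\infty^2\big).$$

If the leftmost $\Xi$ comes from one of $S_s,\dots,S_\ell$, then $u=G_{t-1}^\nu\varphi_y$ for some $\nu<\ell$. Otherwise $v$ equals $G_t^\nu\varphi_y$ or $U^*G_t^\nu\varphi_y$ for some $\nu<\ell$. Also $\|U^*z\|_\infty\le\|U\|\,\|z\|_\infty$ for every $z$, since each row of $U^*$ has at most one nonzero entry. Hence
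$$\mathbb E_S|T|^2\lesssim1+\Big(\frac km\Big)^{\ell+1}\sum_{\nu<\ell}\big(\|G_t^\nu\varphi_y\|_\infty^2+\|G_{t-1}^\nu\varphi_y\|_\infty^2\big).\tag{10}$$

*Step 5: summing the increments.* The matrix $G_t$ depends on $\pi$ only through the set $\{\pi(1),\dots,\pi(t)\}$. Given this set, $\pi(t)$ is uniform in it. Apply the induction hypothesis (b) with parameter $2H$, with $\mathcal J_t$ as the support, and with each of $\mathcal J$ and $\mathcal J'$ as the list $\mathcal Y$. For $\nu<\ell$, this gives
$$\mathbb E\sum_{y\in\Lambda_t}\|G_t^\nu\varphi_y\|_\infty^2\lesssim\frac{k^{1-\alpha_{\ell-1}}}{t}.$$
The same bound holds for $G_{t-1}$ with $q-t+1$ in the denominator, because $\pi(t)$ is uniform among the layers not yet used.

Our choice of $m$ gives $(k/m)^{\ell+1}\le k^{\alpha_{\ell-1}}$. So (10) and the Cauchy–Schwarz inequality yield
$$\sum_t\mathbb E\Delta_t^2\lesssim k+k\sum_{t=1}^q\frac1t\lesssim k.$$
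This proves (9) and completes the induction. ∎

### F. Proof of Theorem 1

Let $g$ be the least power of 2 with $g\ge8\kappa^2$. Choose an even integer $\ell$, depending only on $\kappa$, so large that
$$P(\lambda)=\Big(\frac{1-\lambda/\kappa^2}{1-1/(2\kappa^4)}\Big)^{\ell}$$
is at most $1/(4g)$ on $[\kappa^{-2},\kappa^2]$. This polynomial is nonnegative everywhere and is at least 1 on $[0,4/g]$.

Let $C=\max_{\nu\le\ell}C_\nu$, and choose $0<c<1/20$ with $10cC<\alpha_\ell$. Let $h$ be the largest power of 2 not exceeding $k^{8c}$, and put
$$q=k/(gh),\qquad\rho=\lceil k^{3c}\rceil,\qquad H=k^{10c}.$$
Then $\log N=O_\kappa(k^{9c})$. For large $k$, the conditions on the parameters in Lemmas 2(b) and 5 therefore hold, and $N\le2^k$.

First fix any $\mathcal I$ of size $k$ with $r(\mathcal I)<\rho$. Since $\rho^2/h\to0$, Lemma 3(b) gives $\mathbb E\beta\le1/g$ for large $k$. By Lemma 4, the average of the $k/g$ smallest eigenvalues has expectation at most $2/g$. So in expectation at least half of them are at most $4/g$. Hence, for a support $\mathcal J'$ drawn independently of $\mathcal I$,
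$$\mathbb E\operatorname{tr}P(G(\mathcal I,\mathcal J'))\ge\frac k{2g}.\tag{11}$$

Now let $\mathcal B$ be the event that some $\mathcal I$ of size $k$ has $r(\mathcal I)<\rho$ and $\operatorname{cond}(\mathcal I,\mathcal J)\le\kappa$. Let $\mathcal I$ be such a set on $\mathcal B$, and let it be empty otherwise. By (2) and (11),
$$\mathbb E\operatorname{tr}P(G(\mathcal I,\mathcal J))\le\frac k{4g}\Pr(\mathcal B),\qquad\mathbb E\operatorname{tr}P(G(\mathcal I,\mathcal J'))\ge\frac k{2g}\Pr(\mathcal B).$$

We always have $\|A(\mathcal I,\mathcal J)\|\le\kappa\le H$. So Lemma 5(a), with $\mathcal Y=\mathcal J$, applies to each monomial of $P$. The two expectations therefore differ by $O_\kappa(k^{1+10cC-\alpha_\ell})=o(k)$. It follows that $\Pr(\mathcal B)=o(1)$.

By Lemmas 1 and 2(b), some outcome $\mathcal J$ is $\varepsilon$-spectral, lies outside $\mathcal B$, and has no cheap set of digit rank at least $\rho$. For this $\mathcal J$, every $\mathcal I$ with $\operatorname{cond}(\mathcal I,\mathcal J)\le\kappa$ has digit rank at least $\rho$. For large $k$, its decoders with error $\varepsilon^2k^{-7}$ thus have at least
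$$\frac{c_1\rho k}{\log(k/\varepsilon)}\ge k^{1+c}$$
gates. ∎

### G. Proof of Theorem 2

Take $q=1$ and $n=k$. Then $N$ and $\mathcal I_0$ depend only on $k$ and $\varepsilon$, and $\log N=k\log M=O(k\log(k/\varepsilon))$.

Given $\mathcal I$ and $\kappa$, let $g$ be the least power of 2 with $g\ge4\kappa^2$. Then $h=k/g\ge k/(8\kappa^2)\ge32$.

Suppose $r(\mathcal I)\ge h$. Lemma 1 and Lemma 2(a), with $\rho=h$, give a support $\mathcal J$ with $\operatorname{cond}(\mathcal I_0,\mathcal J)\le1+\varepsilon$ for which $\mathcal I$ is not cheap. This is the required conclusion, with $c_0=c_1/8$.

Suppose instead that $r(\mathcal I)<h$. By Lemma 3(a), we can fix a labelling whose blocks separate $X(\mathcal I)$. By Lemma 4, the smallest eigenvalue of $G(\mathcal I,\mathcal J)$ then has expectation at most $1/(4\kappa^2)$. By (2) and Markov's inequality, $\operatorname{cond}(\mathcal I,\mathcal J)>\kappa$ with probability at least $3/4$. By Lemma 1, some such $\mathcal J$ also has $\operatorname{cond}(\mathcal I_0,\mathcal J)\le1+\varepsilon$. ∎
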